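# Dominance in Tree-Structured Probabilistic CP-Nets by Counting Satisfied Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Bigot, Fargier, Mengin and Zanuttini that computing the probability of dominance in a tree-structured probabilistic CP-net is fixed-parameter tractable. The proof rests on one criterion: an outcome dominates a different outcome exactly when it satisfies at least as many variables along each of $n$ paths of the network. For $n$ Boolean variables and outcomes differing on $k$ of them, it improves the running time from $O(2^{2k^2}n)$ to $O(kn)$, so the problem is in fact polynomial. The linear-time results for deterministic and incomplete CP-nets follow from the same criterion.

## 1 Introduction

Conditional preference networks, or CP-nets [Boutilier *et al.*, 2004], describe preferences over combinatorial objects by local rules. When the rules are uncertain, one can draw them at random and ask how likely one outcome is to dominate another. The main theorem of Bigot *et al.* [2013, Theorem 1] computes this probability in time $O(2^{2k^2}n)$ for a forest of $n$ Boolean variables, where $k$ counts the variables on which the two outcomes disagree. Its proof defines propositional formulas through ten base cases and six inductive rules, shows that they capture dominance along a branch, merges the flipping sequences of different branches, and expands the result into mutually exclusive conjunctions. We replace these steps by a comparison of counts along paths, which we prove for the whole forest at once.

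Several ingredients have antecedents. Brafman and Domshlak [2003] compute top-down how often a variable can change value, in planning with polytree causal graphs. Bigot *et al.* [2013, Section 4.3] do so for deterministic CP-nets, and also report a referee's remark that simpler linear algorithms exist in that case. Our quantity $\delta_X$ is a closed form for this number of changes. Flipping a deepest eligible variable first is the idea of the TreeDT algorithm of Boutilier *et al.* [2004]. Weighted counts of satisfied or violated preferences give the necessary conditions for dominance used by Li *et al.* [2011] and Laing *et al.* [2019]; we keep one unweighted count per path, and obtain a condition that is also sufficient. Our last step is standard sum-product computation on a tree [Pearl, 1988]. In later work on probabilistic CP-nets, Cornelio *et al.* [2021] propose a tractable approximation of dominance. We know of no earlier statement of our criterion or of the polynomial bound.

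Sections 2 and 3 recall the deterministic and probabilistic models. Section 4 proves the criterion, then the main theorem, then its deterministic counterparts, without relying on any earlier result. Section 5 concludes.

## 2 Background

Let $\mathcal V$ be a set of $n$ variables. As in the theorem of Bigot *et al.*, every variable $X$ is Boolean, with values $x$ and $\bar x$. An *outcome* $o$ gives a value $o[X]$ to each variable.

**Conditional Preference Networks** A *forest* on $\mathcal V$ is an acyclic directed graph in which no variable has more than one parent. Variables without a parent are *roots*, and the *depth* of a variable is its distance from its root.

**Definition 1** (CP-net). *A tree-structured CP-net $N$ consists of a forest on $\mathcal V$ and a table for each variable $X$. If $X$ is a root, its table is a single rule, $x>\bar x$ or $\bar x>x$. If $X$ has parent $Y$, its table has one rule for each value $u$ of $Y$, either $u:x>\bar x$ or $u:\bar x>x$.*

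A variable thus has at most four possible tables.

**Dominance** In an outcome $o$, exactly one rule on $X$ applies: the one for the value of its parent in $o$, or its only rule if $X$ is a root. We call $X$ *satisfied* in $o$ if $o[X]$ is the value which this rule prefers. We put $s_X(o)=1$ in that case and $s_X(o)=0$ otherwise.

A *worsening flip* changes the value of one satisfied variable and of no other. We say that $o$ *dominates* $o'$, written $o\succ_N o'$, if a nonempty sequence of worsening flips leads from $o$ to $o'$.

## 3 Probabilistic CP-Nets

**Definition 2** (PCP-net). *A tree-structured PCP-net $\mathcal N$ consists of a forest on $\mathcal V$ and, for each rule to be chosen in Definition 1, a probability distribution on its two alternatives. Making all these choices independently produces a random CP-net $N$.*

We write $p_X(t)$ for the probability that $X$ receives the table $t$. It is a product of at most two input probabilities, and the tables of different variables are independent.

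**Definition 3** (probability of dominance). *For outcomes $o,o'$, the number $p_{\mathcal N}(o\succ o')$ is the probability that the random CP-net $N$ satisfies $o\succ_N o'$.*

Like Bigot *et al.*, we charge unit time for an arithmetic operation. The size of the numbers is addressed after Theorem 1.

## 4 Complexity of Dominance Testing

We first characterise dominance in a fixed CP-net, and then compute the probability that the characterisation holds.

### 4.1 Construction

Fix a tree-structured CP-net $N$. Call a variable $X$ *dependent* if it has a parent and its two rules prefer opposite values. Put $e_X=1$ if $X$ is dependent and $e_X=0$ otherwise.

Let $P_X$ be the path obtained by starting at $X$ and moving up to the parent for as long as the current variable is dependent. That is, $P_X=P_Y\cup\{X\}$ if $X$ is dependent with parent $Y$, and $P_X=\{X\}$ otherwise. The *height* of an outcome $o$ at $X$ is the number of satisfied variables on this path:

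$$h_X(o)=\sum_{W\in P_X}s_W(o).$$

Given two outcomes $o,o'$, write $\delta_X=h_X(o)-h_X(o')$. By the definition of $P_X$,

$$\delta_X=e_X\,\delta_Y+s_X(o)-s_X(o'), \tag{1}$$

where $Y$ is the parent of $X$, and $\delta_Y$ is read as $0$ when $X$ is a root.

**Example 1.** *Take the chain $A\to B\to C$ with rules*

$$a>\bar a,\qquad a:b>\bar b,\quad \bar a:\bar b>b,\qquad b:\bar c>c,\quad \bar b:c>\bar c.$$

*The following is a sequence of worsening flips. Each flip lowers one height by one.*

| outcome | $abc$ | $a\bar bc$ | $a\bar b\bar c$ | $\bar a\bar b\bar c$ | $\bar ab\bar c$ |
|---|---|---|---|---|---|
| $(h_A,h_B,h_C)$ | $(1,2,2)$ | $(1,1,2)$ | $(1,1,1)$ | $(0,1,1)$ | $(0,0,1)$ |

**Proposition 1.** *We have $o\succ_N o'$ if and only if $o\neq o'$ and $h_X(o)\ge h_X(o')$ for every variable $X$.*

*Proof.* Flipping a variable $Z$ that is satisfied in $o$ makes $Z$ unsatisfied, toggles $s_C$ for each dependent child $C$ of $Z$, and changes no other $s_W$. A path $P_X$ contains a dependent child of $Z$ exactly when it contains $Z$ and $X\ne Z$, and it then contains only one. Hence the flip lowers $h_X$ by

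$$\begin{cases}1&\text{if }X=Z,\\ 2s_C(o)&\text{if }P_X\text{ contains a dependent child }C\text{ of }Z,\\ 0&\text{otherwise.}\end{cases} \tag{2}$$

So every worsening flip lowers some height and raises none, which proves that the condition is necessary.

Conversely, suppose that $o\ne o'$ and that all $\delta_X\ge0$. Call $Z$ *eligible* if $s_Z(o)=1$ and $\delta_Z\ge1$.

An eligible variable exists. Indeed, let $X$ have minimum depth among the variables on which $o$ and $o'$ differ. The outcomes agree on all proper ancestors of $X$, so in (1) we have $\delta_Y=0$ and $s_X(o)\ne s_X(o')$. Since $\delta_X\ge0$, this forces $s_X(o)=1$ and $\delta_X=1$.

Now flip an eligible variable $Z$ of maximum depth. No dependent child $C$ of $Z$ is satisfied in $o$: otherwise (1) would give $\delta_C=\delta_Z+1-s_C(o')\ge1$, and $C$ would be eligible and deeper. By (2), the flip lowers $h_Z$ by one and leaves all other heights unchanged.

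Since $\delta_Z\ge1$, the heights of the new outcome are still at least those of $o'$. We can therefore repeat the step for as long as the current outcome differs from $o'$. Each step lowers the nonnegative integer $\sum_X\delta_X$, so we reach $o'$. □

### 4.2 Efficient Dominance Testing

By Proposition 1, dominance means that a counter passed down the forest according to (1) never becomes negative. Each variable updates the counter using only its own table, so the probability of this event can be computed from the leaves upwards.

**Theorem 1.** *Let $\mathcal N$ be a tree-structured PCP-net on $n$ variables, and let $o,o'$ be outcomes that differ on $k$ variables. Then $p_{\mathcal N}(o\succ o')$ can be computed in time $O((k+1)n)$. In particular, it can be computed in time $O(2^{2k^2}n)$, and the problem is fixed-parameter tractable in $k$.*

*Proof.* If $k=0$, the answer is $0$ by Proposition 1. Assume $k\ge1$.

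We can have $s_W(o)\ne s_W(o')$ only if the outcomes differ on $W$ or on its parent. A path $P_X$ has at most $k$ variables of each kind, so $\delta_X\le2k$ whatever the tables. By Proposition 1, $o\succ_N o'$ holds exactly when every $\delta_X$ lies in $I=\{0,\dots,2k\}$.

As $o$ and $o'$ are fixed, the table $t$ of $X$ determines $e_X$, $s_X(o)$ and $s_X(o')$. It therefore determines the map

$$g_{X,t}(j)=e_X\,j+s_X(o)-s_X(o'),$$

and (1) reads $\delta_X=g_{X,t}(\delta_Y)$.

For $j\in I$, let $F_X(j)$ be the probability that (1), evaluated down the subtree of $X$ with $j$ in place of the value coming from the parent of $X$, produces only values in $I$. Condition on the table of $X$. The subtrees of its children use disjoint sets of the remaining tables, so independence gives

$$F_X(j)=\sum_{t\,:\;g_{X,t}(j)\in I}\;p_X(t)\prod_{C\text{ child of }X}F_C\big(g_{X,t}(j)\big), \tag{3}$$

where an empty product is $1$. Different trees of the forest are independent too, so

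$$p_{\mathcal N}(o\succ o')=\prod_{R\text{ root}}F_R(0).$$

Evaluate (3) from the leaves to the roots. A variable with $c$ children has $2k+1$ entries, each a sum of at most four products of $c+1$ factors. The numbers $c+1$ add up to less than $2n$, so the total time is $O(kn)$. □

The algorithm is also polynomial in the bit model. Suppose that the input probabilities are rational, and let $D$ be the product of their denominators. Every partial product and partial sum above is the probability of an event about the rules. It is thus a multiple of $1/D$ in $[0,1]$, and its length is at most linear in that of the input.

**Example 2.** *Take the chain $A\to B\to C$ with all rule probabilities equal to $1/2$, and let $o=abc$ and $o'=\bar ab\bar c$. The equally likely values of $g_{X,t}(j)$ are $1,-1$ for $A$; $0,0,j+1,j-1$ for $B$; and $1,-1,j+1,j-1$ for $C$. Hence $F_C(0)=\frac12$ and $F_C(2)=\frac34$, and*

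$$F_B(1)=\tfrac34F_C(0)+\tfrac14F_C(2)=\tfrac9{16},\qquad p_{\mathcal N}(o\succ o')=F_A(0)=\tfrac12F_B(1)=\tfrac9{32}.$$

### 4.3 The Deterministic Case

The same counter yields Theorems 2 and 3 of Bigot *et al.* [2013].

**Theorem 2.** *For a tree-structured CP-net $N$ and outcomes $o,o'$, one can decide in time $O(n)$ whether $o\succ_N o'$.*

*Proof.* Compute all $\delta_X$ from the roots downwards by (1), and apply Proposition 1. □

An *incomplete* CP-net has a given forest but lacks some of its rules. A *completion* is any CP-net obtained by supplying them.

**Theorem 3.** *For an incomplete tree-structured CP-net and outcomes $o,o'$, one can decide in time $O(n)$ whether $o$ dominates $o'$ in some completion.*

*Proof.* From the roots downwards, compute $m_X=\max_t g_{X,t}(m_Y)$. Here $t$ ranges over the tables containing the given rules on $X$, the variable $Y$ is the parent of $X$, and $m_Y$ is read as $0$ when $X$ is a root. The maps $g_{X,t}$ are nondecreasing, so by induction on depth every completion has $\delta_X\le m_X$ for all $X$. Choosing a maximising table at each variable gives a completion with equality everywhere. By Proposition 1, the answer is positive exactly when $o\ne o'$ and all $m_X\ge0$. □

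## 5 Conclusion

Dominance in a Boolean tree-structured CP-net is the strict componentwise order on vectors of heights. This reduces the probability of dominance to the single recurrence (3), which proves the theorem of Bigot *et al.* with a polynomial running time.

The proof of Theorem 1 needs independence only between tables, so the two rules on one variable may be arbitrarily correlated. Boolean domains and unique parents are both used in (2), and the argument does not address larger domains or more general graphs.
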